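# The Limits of Exact Optimization for Probabilistic PLS: Universality, Spurious Optima, and a Tight Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic partial least squares (PPLS) is fitted by optimizing a Gaussian likelihood over two Stiefel manifolds. Hu and Wang (2026) fix the noise variances, obtain inexpensive iterations, and leave open a global guarantee from a single start. We determine the worst-case cost of such a guarantee at rank $r$ with $p$ variables per view. Given up to $\binom r2$ rational quadratic equations with a common zero on the unit sphere, we construct a well-conditioned rational sample covariance whose maximum likelihood estimates are, up to signs and ordering, exactly an affine copy of the solution set. Approximating the optimal objective within $p^{-\delta}$ is NP-hard for every fixed $\delta>0$. Under the Exponential Time Hypothesis, the exponent in the running time cannot be $o(r^2)$, and an algorithm attains $O(r^2)$. Once $p$ exceeds a fixed power of $r$, the worst-case number of distinct locally optimal values is $p^{\Theta(r^2)}$. These results concern worst-case data. They do not decide whether the population landscape at the true rank is benign.

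## 1 Introduction

Probabilistic partial least squares (el Bouhaddani et al., 2018) explains two views through $r$ pairs of latent factors with orthonormal loadings. Its relatives, probabilistic PCA and probabilistic CCA, are fitted globally by spectral decompositions. PPLS is fitted by local iteration.

Hu and Wang (2026) estimate the two noise variances first. They then optimize the remaining parameters on a product of Stiefel manifolds, using closed-form updates for several scalar blocks. They state a benign-landscape result for a submodel at the population level, and use eight starting points in practice. Their Open Problem OP1 proposes extending the landscape result to the full model, with the aim of a deterministic single-start guarantee.

We ask how far such guarantees can go for arbitrary data. The likelihood is highly structured, since all columns see the same three covariance blocks and differ only through fitted scalar weights. Nevertheless, it can express arbitrary quadratic equations, one for each *pair* of columns.

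**Our contributions are as follows.**

1. **Universality.** Every nonempty intersection of a unit sphere with at most $\binom r2$ rational quadrics is, up to an affine map and the model's symmetries, the set of rank-$r$ maximum likelihood estimates for some rational data (Theorem 1). At rank three the estimates need not be expressible by radicals (Corollary 1).

2. **A tight exponent.** Global optimization to accuracy $p^{-\delta}$ is NP-hard, and under the Exponential Time Hypothesis (ETH) its running-time exponent cannot be $o(r^2)$ (Theorem 2). This also holds when the noise is estimated jointly. For the fixed-noise problem, exponent $O(r^2)$ is attainable (Theorem 4).

3. **The number of spurious optima.** For $r\ge3$ and $p$ above a fixed power of $r$, an open set of sample covariances produces $p^{\Omega(r^2)}$ local optima with distinct values (Theorem 3). No sample covariance produces more than $p^{O(r^2)}$ such values (Theorem 4).

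## 2 Related Work

**Probabilistic latent-variable models.** Spectral solutions for probabilistic PCA and CCA are due to Tipping and Bishop (1999) and Bach and Jordan (2005). Heteroscedastic probabilistic PCA leads to a sum of quadratic forms on a Stiefel manifold. Gilman et al. (2022) study a semidefinite relaxation of that problem, and Wang et al. (2026) prove a benign landscape at sufficiently large sample size. We know of no earlier complexity lower bound for PPLS.

**Hardness under orthogonality constraints.** Lai et al. (2024, 2025) prove that quadratic optimization on Grassmann and Stiefel manifolds is NP-hard. Tang et al. (2026) identify tractable and hard regions for such problems. These reductions choose the objective freely, whereas here only the data of one fixed likelihood can be chosen. Our bound also determines the order of the exponent as a function of the number of columns.

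**Systems of few quadrics.** Barvinok (1993) showed that feasibility of a fixed number of homogeneous quadratic equations is decidable in polynomial time. Our upper bounds apply the sharper theorem of Grigoriev and Pasechnik (2005). Realizing arbitrary algebraic sets within one concrete family of problems follows the tradition of Mnëv (1988). The new step is the exact embedding into the PPLS likelihood.

## 3 Model

### 3.1 PPLS under the fixed-noise protocol

Let $\Omega$ consist of the parameters $\theta=(W,C,s,b,\sigma_h^2)$ with
$$W\in\mathbb R^{p\times r},\quad C\in\mathbb R^{q\times r},\quad W^\top W=C^\top C=I_r,\quad s_i,b_i,\sigma_h^2>0,$$
where $r<\min\{p,q\}$. With $\Sigma_t=\operatorname{diag}(s)$ and $B=\operatorname{diag}(b)$, the PPLS covariance is
$$\Sigma=\begin{pmatrix}W\Sigma_tW^\top+\sigma_e^2I&W\Sigma_tBC^\top\\ CB\Sigma_tW^\top&C(B^2\Sigma_t+\sigma_h^2I)C^\top+\sigma_f^2I\end{pmatrix}.$$
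For a sample covariance $S\succ0$, the objective is $\mathcal L=\ln\det\Sigma+\operatorname{tr}(S\Sigma^{-1})$.

The *fixed-noise protocol* sets $\sigma_e^2$ to the mean $\hat\sigma_e^2$ of the $p-r$ smallest eigenvalues of $S_{xx}$, and treats $\sigma_f^2$ likewise. We use this protocol unless stated otherwise, and write $\mathcal L_{\min}=\inf_\Omega\mathcal L$.

Two parameters are *equivalent* if they differ by a permutation of components and sign changes $(w_i,c_i)\mapsto(-w_i,-c_i)$ of paired columns. The letter $\kappa$ denotes a positive absolute constant that may vary between occurrences.

### 3.2 Precision form of the objective

Define
$$K_i=\begin{pmatrix}\sigma_e^2+s_i&s_ib_i\\ s_ib_i&\sigma_f^2+\sigma_h^2+s_ib_i^2\end{pmatrix},\qquad M_i=\begin{pmatrix}w_i^\top S_{xx}w_i&w_i^\top S_{xy}c_i\\ w_i^\top S_{xy}c_i&c_i^\top S_{yy}c_i\end{pmatrix}.$$
The matrix $\Sigma$ acts as $K_i$ on the plane spanned by $(w_i,0)$ and $(0,c_i)$, and as pure noise on the complement of these planes. Hence
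$$\begin{aligned}\mathcal L={}&(p-r)\ln\sigma_e^2+\frac{\operatorname{tr}S_{xx}-\operatorname{tr}W^\top S_{xx}W}{\sigma_e^2}+(q-r)\ln\sigma_f^2+\frac{\operatorname{tr}S_{yy}-\operatorname{tr}C^\top S_{yy}C}{\sigma_f^2}\\&+\sum_i\big[\ln\det K_i+\operatorname{tr}(K_i^{-1}M_i)\big].\end{aligned}\tag{1}$$
This is the scalar expansion used by Hu and Wang.

When $\sigma_e^2=\sigma_f^2=1$, put $\Phi_i=I-K_i^{-1}$. Then
$$\mathcal L=\operatorname{tr}S-\sum_i\big[\operatorname{tr}(\Phi_iM_i)+\ln\det(I-\Phi_i)\big].\tag{2}$$
With $\tau=1+\sigma_h^2$, the Sherman–Morrison formula gives
$$\Phi_i=\alpha_i\binom1{u_i}\binom1{u_i}^{\!\top}+\beta e_2e_2^\top,\qquad \alpha_i=\frac{s_i}{1+s_i+s_ib_i^2/\tau},\quad u_i=\frac{b_i}\tau,\quad\beta=1-\frac1\tau.\tag{3}$$
The variables $(\alpha,u,\beta)$ are smooth coordinates for the scalar parameters. They range over all positive values for which every $\Phi_i\prec I$.

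**Lemma 1 (Rational factorization).** *Every rational positive definite matrix can be written in polynomial time as $U^\top U$ with $U$ rational and rectangular. It is also the sample covariance of a centered rational data set of polynomial size.*

*Proof.* Take a rational $LDL^\top$ factorization. A pivot $a/b$ equals $ab/b^2$, and the binary expansion of $ab$ writes it as a sum of $O(1+\log ab)$ integer squares. This gives $U$. If $U$ has $k$ rows, use the rows of $kU$ and $-kU$, and add zero observations until there are $2k^2$ in all. ∎

We may therefore treat $S$ as the input.

## 4 Universality of the Likelihood

**Theorem 1 (Exact and stable embedding).** *Let $r\ge2$ and $m\le\binom r2$. Let $f_1,\dots,f_m$ be polynomials of degree at most two on $\mathbb R^n$, with integer coefficients bounded in absolute value by an integer $L\ge\max\{n,r\}$. Put*
$$\mathcal V=\{v:\|v\|=1,\ f_1(v)=\dots=f_m(v)=0\}.$$
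*There is $p_0$, polynomial in $n,r,\log L$, such that for every $p=q\ge p_0$ one can construct, in time polynomial in $p$ and $\log L$:*

- *a rational $S$ with $\frac12I\preceq S\preceq3I$ and $\hat\sigma_e^2=\hat\sigma_f^2=1$;*
- *a number $\mathcal L^\star$, equal to a rational plus the logarithm of a rational;*
- *an injective affine map $v\mapsto\theta(v)$.*

*They have the following properties.*

*(i) $\mathcal L(\theta)\ge\mathcal L^\star$ on $\Omega$, with equality exactly when $\theta$ is equivalent to $\theta(v)$ for some $v\in\mathcal V$. All these $\theta(v)$ belong to $\Omega$.*

*(ii) If $0<\omega\le1$ and $\mathcal L(\theta)\le\mathcal L^\star+\omega^4L^{-\kappa}$ for some $\theta\in\Omega$, then some unit vector $v$ satisfies $\max_\ell|f_\ell(v)|\le\omega$.*

The data will offer $r$ spheres of good choices for a pair $(w_i,c_i)$, each with room for only one component. Orthogonality of $C$ will force all components to choose the same point $v$. Orthogonality of $W$ will then impose the equations on $v$.

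In this section $O_L(\cdot)$ hides a factor $L^\kappa$, independent of $p$ and of a small parameter $\varepsilon$. We take $\varepsilon=L^{-\kappa_0}$, where the absolute integer $\kappa_0$ is sufficiently large relative to all hidden exponents.

### 4.1 Construction of the data

**Gram matrices.** Put $\chi(v)=(1,v)/\sqrt2$ and $J=\operatorname{diag}(-1,I_n)$. For unit vectors $v,v'$,
$$\chi(v)^\top\chi(v')=1-\tfrac14\|v-v'\|^2,\qquad \chi(v)^\top J\chi(v')=-\tfrac14\|v-v'\|^2.\tag{4}$$
Each $f_\ell(v)$ equals $\chi(v)^\top Q\chi(v)$ for a symmetric integer matrix $Q$ with $\|Q\|\le4L^2$. Assign these matrices to distinct pairs $i<j$ and call them $Q_{ij}=Q_{ji}$. Unused pairs receive zero.

With $\eta=1/(8L^3)$, define $r\times r$ block matrices by
$$G_{ii}=I,\qquad G_{ij}=\eta Q_{ij}\ \ (i\ne j),\qquad G'_{ij}=\delta_{ij}I+\eta J.$$
Both lie between $\frac12I$ and $\frac32I$. By Lemma 1, $G=U^\top U$ and $G'=V^\top V$ with $U,V$ rational. Append zero rows so that both have $p$ rows. Choose $p_0$ so that the last $\lceil4p/5\rceil+r$ rows are zero.

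Write $U_i,V_i$ for the block columns. If $\|v\|=1$, then $U_i\chi(v)$ and $V_i\chi(v)$ are unit vectors.

**Target scalars.** Let $\bar\nu=\frac5r\sum_{i=1}^r i^2$ and $\nu_i=\bar\nu-5i^2$, so that $\sum_i\nu_i=0$. Set
$$s_i^\star=1-\varepsilon^2i^2,\qquad b_i^\star=2\varepsilon i,\qquad \sigma_h^{2\star}=1-\varepsilon^2\bar\nu.$$
Stars on $K_i,\Phi_i,\alpha_i,u_i,\beta$ refer to these values with unit noise. Let $\theta(v)$ have these scalars and the loadings $w_i=U_i\chi(v)$, $c_i=V_i\chi(v)$. This affine map is injective because $\chi(v)=U_1^\top w_1$.

The target moments are
$$M_i^\star=K_i^\star+\varepsilon^2\nu_i\binom{-u_i^\star}1\binom{-u_i^\star}1^{\!\top}.\tag{5}$$
Define the rational numbers
$$\rho_i=\frac{\Phi^\star_{i,12}}{\varepsilon\Phi^\star_{i,11}},\qquad \rho_i'=\frac{\Phi^\star_{i,12}}{\varepsilon\Phi^\star_{i,22}},\qquad m_i=\frac{M^\star_{i,12}}\varepsilon,$$
$$\lambda_i=\rho_im_i-\frac{2-M^\star_{i,11}}{\varepsilon^2},\qquad \mu_i=\rho_i'm_i-\frac{2-M^\star_{i,22}}{\varepsilon^2}.$$
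By (3), $\alpha_i^\star$ and $\beta^\star$ equal $\frac12+O_L(\varepsilon^2)$, and $u_i^\star=\varepsilon i+O_L(\varepsilon^3)$. Both diagonal entries of $M_i^\star$ equal $2-\varepsilon^2i^2+O_L(\varepsilon^4)$. Therefore
$$(\rho_i,\rho_i',m_i,\lambda_i,\mu_i)=(i,i,2i,i^2,i^2)+O_L(\varepsilon^2).\tag{6}$$

**Covariance blocks.** Define
$$\mathcal T_{ii}=\frac{m_i}2(G_{ii}+G'_{ii}),\qquad \mathcal T_{ij}=\frac{\rho_j'(\lambda_j-\lambda_i)G_{ij}+\rho_i(\mu_j-\mu_i)G'_{ij}}{\rho_j\rho_j'-\rho_i\rho_i'}\quad(i\ne j),\tag{7}$$
$$\mathcal A^x_{ij}=\rho_j\mathcal T_{ij}-\lambda_jG_{ij},\qquad \mathcal A^y_{ij}=\rho_j'\mathcal T_{ji}-\mu_jG'_{ij}.$$
The denominators have absolute value at least one by (6). Each individual block is symmetric, and (7) gives
$$\rho_j\mathcal T_{ij}-\rho_i\mathcal T_{ji}=(\lambda_j-\lambda_i)G_{ij},\qquad \rho_j'\mathcal T_{ji}-\rho_i'\mathcal T_{ij}=(\mu_j-\mu_i)G'_{ij}.$$
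Thus $\mathcal A^x$ and $\mathcal A^y$ are symmetric.

With $U^+=G^{-1}U^\top$ and $V^+=G'^{-1}V^\top$, set
$$T=U^{+\top}\mathcal TV^+,\quad A_x=U^{+\top}\mathcal A^xU^++\tfrac14(I-UU^+),\quad A_y=V^{+\top}\mathcal A^yV^++\tfrac14(I-VV^+).$$
These matrices satisfy
$$\rho_iTV_i-A_xU_i=\lambda_iU_i,\qquad \rho_i'T^\top U_i-A_yV_i=\mu_iV_i.\tag{8}$$

A superscript $0$ denotes the matrices obtained from the leading values in (6). They differ from the actual matrices by $O_L(\varepsilon^2)$ in operator norm. With $\Lambda=\operatorname{diag}(1,\dots,r)\otimes I_{n+1}$,
$$\mathcal T^0=G\Lambda+\Lambda G',\qquad \mathcal A^{x,0}=\Lambda G'\Lambda,\qquad \mathcal A^{y,0}=\Lambda G\Lambda.\tag{9}$$
In particular, $A_x^0\succeq\frac13I$ on the range of $U$, so $A_x\succeq\frac14I$. Likewise $A_y\succeq\frac14I$.

**Noise normalization.** Let $\Pi$ project onto the last $\lceil4p/5\rceil$ coordinates, and put
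$$\bar S=2I+\begin{pmatrix}-\varepsilon^2A_x&\varepsilon T\\ \varepsilon T^\top&-\varepsilon^2A_y\end{pmatrix},\qquad S=\bar S-\begin{pmatrix}d_x\Pi&0\\0&d_y\Pi\end{pmatrix}.$$
The matrix $U$ has at least $r$ zero rows outside the range of $\Pi$. Hence, for every $d_x\ge0$, the $r$ largest eigenvalues of $S_{xx}$ all equal $2-\varepsilon^2/4$.

The condition $\hat\sigma_e^2=1$ is therefore a rational linear equation for $d_x$. Its solution is
$$d_x=\frac{p-r}{\lceil4p/5\rceil}\big(1-O_L(\varepsilon^2)\big)\in(0,5/4].$$
Choose $d_y$ in the same way. Since $\bar S=2I+O_L(\varepsilon)$, we obtain $\frac12I\preceq S\preceq3I$.

### 4.2 An error bound for one component

For unit vectors $w,c$ and real $z$, let
$$R(w,c,z)=2z^2-2z\,w^\top T^0c+w^\top A_x^0w+c^\top A_y^0c.$$

**Lemma 2 (Quadratic growth).** *The function $R$ is nonnegative, and vanishes at $(U_a\chi(v),V_a\chi(v),a)$ for all $a\in\{1,\dots,r\}$ and unit $v$. Suppose $z\ge-\frac12$, $z=O_L(1)$ and $R=O_L(\varepsilon)$. Then, up to a common sign change of $w,c$, the triple $(w,c,z)$ is within $O_L(\sqrt R)$ of such a point.*

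*Proof.* Decompose $w=U\xi+w^\perp$ and $c=V\zeta+c^\perp$ orthogonally. Using (9) and $2z^2=z^2(\|w\|^2+\|c\|^2)$,
$$R=\|U(\Lambda\zeta-z\xi)\|^2+\|V(\Lambda\xi-z\zeta)\|^2+(z^2+\tfrac14)\big(\|w^\perp\|^2+\|c^\perp\|^2\big).$$
This proves the first assertion.

Write $\approx$ for equality up to $O_L(\sqrt R)$. We have $w^\perp\approx0$ and $c^\perp\approx0$. Adding and subtracting the two residuals gives
$$(\Lambda-z)(\xi+\zeta)\approx0,\qquad(\Lambda+z)(\xi-\zeta)\approx0.$$
Since $\Lambda+z\succeq\frac12I$, it follows that $\zeta\approx\xi$ and $(\Lambda-z)\xi\approx0$.

Let $a\in\{1,\dots,r\}$ be nearest to $z$, and let $\xi_a$ be block $a$ of $\xi$. Every other index is at distance at least $\frac12$ from $z$, so $w\approx U_a\xi_a$ and $c\approx V_a\xi_a$. The unit-length conditions give $\|\xi_a\|^2\approx1$ and $\xi_a^\top J\xi_a\approx0$.

Consequently $z\approx a$. Also, the first coordinate of $\xi_a$ and its remaining part each have norm $\approx1/\sqrt2$. Rescaling these two parts gives $\xi_a\approx\pm\chi(v)$ for a unit vector $v$. ∎

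### 4.3 Proof of Theorem 1

**Step 1 (Rescaled objective).** Let $\bar M_i$ be $M_i$ computed from $\bar S$. Put $E_i=2\Phi_i-I$ and
$$F=\frac2{\varepsilon^2}\sum_i\Big[-\operatorname{tr}E_i-\ln\det(I-E_i)-\operatorname{tr}\Phi_i(\bar M_i-2I)\Big].$$
Since $\Phi_i\succeq0$ and $M_i\preceq\bar M_i$, equation (2) gives
$$\mathcal L\ge\operatorname{tr}S+r(\ln4-2)+\tfrac12\varepsilon^2F,\tag{10}$$
with equality when $\Pi W=\Pi C=0$.

We regard $F$ as a function on the larger space in which the columns are unit vectors but need not be orthogonal. The scalar coordinates are
$$\tilde\alpha_i=2(\alpha_i-\alpha_i^\star)/\varepsilon,\qquad \tilde\beta=2(\beta-\beta^\star)/\varepsilon,\qquad z_i=i+(u_i-u_i^\star)/\varepsilon.$$
Let $\mathcal N$ consist of the points with the starred scalars and $(w_i,c_i)=(U_i\chi(v_i),V_i\chi(v_i))$, where $v_1,\dots,v_r$ are arbitrary unit vectors.

**Step 2 (Exact stationarity).** On $\mathcal N$, equation (7) gives $w_i^\top Tc_i=m_i$, and (8) then gives $\bar M_i=M_i^\star$. Thus $F$ has a constant value $F^\star$ there. Define $\mathcal L^\star$ as the corresponding right side of (10). It is a rational plus the logarithm of a rational.

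By (8), the gradients of $F$ in $w_i$ and $c_i$ are multiples of $w_i$ and $c_i$. The gradient in $\Phi_i$ is $-2\varepsilon^{-2}(M_i^\star-K_i^\star)$. By (5), this matrix annihilates $(1,u_i^\star)^\top$, so (3) shows that the derivatives in $\alpha_i$ and $u_i$ vanish. The derivative in $\beta$ is $-2\sum_i\nu_i=0$. Every point of $\mathcal N$ is therefore stationary on the larger space.

For $v\in\mathcal V$, the columns of $\theta(v)$ are orthonormal by the choice of $G$ and $G'$. Hence $\theta(v)\in\Omega$ and $\mathcal L(\theta(v))=\mathcal L^\star$.

**Step 3 (Expansion and localization).** On any scalar box of size $O_L(1)$,
$$E_i=\varepsilon\begin{pmatrix}\tilde\alpha_i&z_i\\ z_i&\tilde\beta\end{pmatrix}+O_L(\varepsilon^2).$$
The remainder is a polynomial of bounded degree with coefficients $O_L(\varepsilon^2)$. Since $-\operatorname{tr}E-\ln\det(I-E)=\sum_{k\ge2}\operatorname{tr}E^k/k$, we obtain
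$$F=F_0+O_L(\varepsilon),\qquad F_0=\sum_i\big[\tilde\alpha_i^2+\tilde\beta^2+R(w_i,c_i,z_i)\big].\tag{11}$$
The same error bound holds for first and second derivatives. In particular, $F^\star=O_L(\varepsilon)$.

Every $\theta\in\Omega$ with $F\le1$ lies in such a box. Indeed, $-I\preceq E_i\prec I$, and $-x-\ln(1-x)\ge x^2/4$ on $[-1,1)$. As $A_x,A_y\succeq0$, the $i$th bracket defining $F$ is at least
$$\tfrac14\|E_i\|_F^2-\varepsilon\|T\|\,\|E_i\|_F.$$
Hence all $E_i$ are $O_L(\varepsilon)$. By (3), so are $2\alpha_i-1$, $u_i$ and $2\beta-1$.

**Step 4 (One component per sphere).** Let $\theta\in\Omega$ satisfy $F\le F^\star+\Delta^2$, where $0\le\Delta\le\varepsilon$. Order its components so that $u_1\le\dots\le u_r$. Step 3 gives $F_0=O_L(\varepsilon)$. Also $z_i=u_i/\varepsilon+O_L(\varepsilon^2)\ge-\frac12$.

By Lemma 2, after sign changes, component $i$ is within $O_L(\sqrt{F_0})$ of $(U_{a_i}\chi(v_i),V_{a_i}\chi(v_i),a_i)$ for some index $a_i$ and unit vector $v_i$.

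Suppose $a_i=a_j$ with $i\ne j$. Then $w_i^\top w_j=c_i^\top c_j=0$ makes both $\chi(v_i)^\top\chi(v_j)$ and $\chi(v_i)^\top J\chi(v_j)$ of size $O_L(\sqrt\varepsilon)$. By (4) they differ by one, a contradiction.

The indices are thus distinct, and the ordering forces $a_i=i$. So $\theta$ is at distance $D=O_L(\sqrt{F_0})$ from a point of $\mathcal N$, measured in the rescaled coordinates.

**Step 5 (Exact optimality).** At that point of $\mathcal N$, the function $F-F_0$ has value $F^\star$ and zero Riemannian gradient. Its second derivative along unit-speed geodesics is $O_L(\varepsilon)$ by (11). Taylor's theorem on the product of the spheres and the box gives
$$F(\theta)-F^\star\ge F_0(\theta)-O_L(\varepsilon)D^2\ge\tfrac12F_0(\theta).$$
Taking $\Delta=0$ excludes $F<F^\star$. Thus $\mathcal L\ge\mathcal L^\star$ on all of $\Omega$ by (10). For general $\Delta$ we get $D=O_L(\Delta)$.

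**Step 6 (Recovering the equations).** For $i\ne j$, the condition $c_i^\top c_j=0$ and (4) give $\|v_i-v_j\|^2=O_L(\Delta)$. The condition $w_i^\top w_j=0$ gives $\chi(v_i)^\top Q_{ij}\chi(v_j)=O_L(\Delta)$. Hence
$$\max_\ell|f_\ell(v_1)|=O_L(\sqrt\Delta).$$
If $\mathcal L(\theta)=\mathcal L^\star$, take $\Delta=0$. Then $\theta$ is equivalent to $\theta(v_1)$ with $v_1\in\mathcal V$, proving (i).

If $\mathcal L(\theta)\le\mathcal L^\star+\frac12\varepsilon^4\omega^4$, take $\Delta=\varepsilon\omega^2$. The residuals are at most $\omega\,O_L(\sqrt\varepsilon)\le\omega$, proving (ii). ∎

**Corollary 1 (Limits of closed forms).**

*(a) There are rational data for which rank-three minimizers exist, but none has all its loadings expressible by radicals.*

*(b) With $r$ part of the input, deciding whether some $\theta\in\Omega$ has $\mathcal L(\theta)\le q_1+\ln q_2$, for given rationals $q_1$ and $q_2>0$, is $\exists\mathbb R$-hard.*

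*Proof.* For (a), use the following equations in the coordinates of $v\in\mathbb R^4$:
$$v_2=3v_1^2,\qquad v_3=3v_1v_2,\qquad 9v_2v_3=3v_1+1.$$
They say that $3(v_1,v_2,v_3)=(x,x^2,x^3)$ and $x^5=x+1$. The real root lies in $(1,1.2)$, so $v_4$ can complete a unit vector. The quintic has Galois group $S_5$, while $\chi(v)=U_1^\top w_1$ with $U_1$ rational.

For (b), deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete (Schaefer, 2013). Add one slack coordinate and apply Theorem 1(i). ∎

## 5 Complexity of Global Optimization

### 5.1 Running-time lower bound

The $k$-Clique problem on $n$ vertices is NP-hard and W[1]-hard (Karp, 1972; Downey and Fellows, 1995). Under ETH, it has no algorithm running in time $f(k)n^{o(k)}$ for any computable $f$ (Chen et al., 2006). We encode it by the familiar device of forcing a variance to vanish.

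**Lemma 3 (Cliques from few quadrics).** *Let $1\le k\le n$ and $n\ge2$. From a graph on $n$ vertices one can construct $3k+1$ integer quadratic equations in $kn+1$ variables, with coefficients bounded by $n^5$, having two properties. A $k$-clique gives a unit solution. A unit vector with all residuals at most $n^{-\kappa}$ gives a $k$-clique.*

*Proof.* Use coordinates $v_0$ and $v_{\ell j}$, where $\ell\le k$ and $j\le n$. Put $a_{\ell j}=kv_{\ell j}$ and $\bar a_\ell=\sum_jja_{\ell j}$. For each $\ell$ impose
$$\sum_ja_{\ell j}^2=1,\qquad\sum_jja_{\ell j}^2=\bar a_\ell,\qquad\sum_jj^2a_{\ell j}^2=\bar a_\ell^2.\tag{12}$$
The last equation is $\sum a_{\ell j}a_{\ell'j'}=0$, summed over $\ell<\ell'$ and over equal or nonadjacent vertices $j,j'$. A clique $j_1,\dots,j_k$ gives the solution $a_\ell=e_{j_\ell}$, $v_0=\sqrt{1-1/k}$.

Conversely, suppose all residuals are at most $\omega$. Then
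$$\sum_j(j-\bar a_\ell)^2a_{\ell j}^2\le(1+|\bar a_\ell|)^2\omega\le n^\kappa\omega.$$
All indices except one nearest to $\bar a_\ell$ are at distance at least $\frac12$ from it. Hence $a_\ell$ is within $n^\kappa\sqrt\omega$ of some $\pm e_{j_\ell}$.

For a sufficiently small inverse polynomial $\omega$, the second equation in (12) excludes the minus sign. The last sum is then within $\frac14$ of the number of equal or nonadjacent pairs among the $j_\ell$. That number must be zero. ∎

**Theorem 2 (Lower bound on the exponent).** *Fix $\delta>0$. Consider approximating $\mathcal L_{\min}$ within $p^{-\delta}$, given $r$ and a rational $S$ of bit length $|S|$ with $p=q$ and $\frac12I\preceq S\preceq3I$. This problem is NP-hard, and W[1]-hard with parameter $r$. Under ETH it has no algorithm running in time*
$$f(r)\,|S|^{o(r^2)}$$
*for any computable $f$. The same conclusions hold when $\sigma_e^2,\sigma_f^2$ are optimized jointly with $\theta$.*

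*Proof.* Take the least $r$ with $\binom r2\ge3k+1$, so $r^2=\Theta(k)$. Apply Theorem 1 to the equations of Lemma 3 with $L=n^5$.

If the graph has a $k$-clique, then $\mathcal L_{\min}=\mathcal L^\star$. Otherwise $\mathcal L_{\min}\ge\mathcal L^\star+g$, where $g=n^{-\kappa}$ does not depend on $p$. By Lemma 4 in the appendix, freeing the noise lowers the infimum by at most $\kappa r^2/p$.

Choose $p$ polynomial in $n$ with $2p^{-\delta}+\kappa r^2/p<g/2$. An approximation then decides $k$-Clique under either protocol. Since $|S|=n^{O(1)}$, all claims follow. ∎

### 5.2 Spurious local minima

**Theorem 3 (Many distinct local optima).** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. For $r\ge3$ and $p=q\ge r^{\kappa_1}$, there is a nonempty open set of sample covariances for which $\mathcal L$ has at least $p^{\kappa_2r^2}$ local minimizers in $\Omega$ with pairwise distinct values.*

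*Proof.* Put $k=\lfloor\binom r2/3\rfloor$ and use only the equations (12), with $n\ge r^2$. They have finitely many unit solutions, and at least $n^k$. Theorem 1 applies for $p\ge n^\kappa$, so we may take $n=\lfloor p^{1/\kappa}\rfloor$.

The corresponding $\theta(v)$ are isolated global minimizers. Choose disjoint compact neighborhoods in $\Omega$, each containing just one global minimizer. The off-diagonal block of $\Sigma^{-1}$ at $\theta(v)$ is
$$P_v=-W\operatorname{diag}(\Phi^\star_{i,12})C^\top.$$
Its range is $U(\mathbb R^r\otimes\chi(v))$, which determines $v$. We can therefore choose a matrix $H$ for which the numbers $\operatorname{tr}(H^\top P_v)$ are distinct.

Replace $S_{xy}$ by $S_{xy}+tH$, which leaves the noise estimates unchanged. As $t\to0$, the minimizers over the neighborhood of $\theta(v)$ converge to $\theta(v)$. They are thus interior, with value
$$\mathcal L^\star+2t\operatorname{tr}(H^\top P_v)+o(t).$$
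These values are distinct for small $t>0$. Their distinctness, and the strict gaps to the boundary values, persist on a neighborhood of $S$ by continuity. ∎

### 5.3 Matching upper bounds

We use Theorem 1.2 and Corollary 1.4 of Grigoriev and Pasechnik (2005). Let $Q:\mathbb R^N\to\mathbb R^k$ have components of degree at most two, and let $P$ be a polynomial of degree at most $d$. The zero set of $P\circ Q$ has $(dN)^{O(k)}$ connected components. For integer input, algebraic points meeting every component can be computed in $(dN)^{O(k)}$ arithmetic operations. Their degrees are $(dN)^{O(k)}$, and all bit sizes are at most $(dN)^{O(k)}$ times that of the input.

**Theorem 4 (Upper bounds).** *For every $S\succ0$, the fixed-noise objective has at most $(p+q)^{O(r^2)}$ critical values on $\Omega$. For rational $S$, the number $\mathcal L_{\min}$ can be computed within $2^{-j}$ in time $(p+q)^{O(r^2)}\operatorname{poly}(|S|,j)$.*

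*Proof.* **Step 1 (Unit noise).** Rescaling each view makes both noise variances one and shifts $\mathcal L$ by a known constant. Then $\Sigma^{-1}\preceq I$, so perturbing $S$ by $H$ changes $\mathcal L$ by at most $(p+q)\|H\|$. For the algorithm, we may therefore round the rescaled matrix to polynomially many bits.

**Step 2 (Attainment).** In (2), write $\Phi_i=g_ig_i^\top+\gamma^2e_2e_2^\top$, with $g_i\in\mathbb R^2$ and $\gamma\in\mathbb R$ subject to $\Phi_i\prec I$. Points with all these coordinates nonzero are dense. After sign changes of the $c_i$, they correspond to points of $\Omega$. The infimum is thus unchanged, and critical points on $\Omega$ remain critical.

This domain is bounded, and $\mathcal L\to\infty$ at its boundary. Hence the infimum is attained at a critical point.

**Step 3 (Critical equations).** Put $D_{ab}=\operatorname{diag}_i(\Phi_{i,ab})$. Introduce symmetric $r\times r$ multipliers $\Gamma,\Gamma'$ and $2\times2$ matrices $N_i$, and write $K_i=N_iN_i^\top$. The critical points are described by
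$$W^\top W=C^\top C=I,\quad (I-\Phi_i)K_i=I,\quad (M_i-K_i)g_i=0,\quad\gamma\sum_i(M_i-K_i)_{22}=0,$$
$$S_{xx}WD_{11}+S_{xy}CD_{12}=W\Gamma,\qquad S_{yy}CD_{22}+S_{yx}WD_{12}=C\Gamma'.$$
The sum of squared residuals is a polynomial of bounded degree in $O(r^2)$ quantities. These are the entries of $g_i,\gamma,N_i,\Gamma,\Gamma'$, together with the inner products among the columns of $(W,S_{xx}W,S_{xy}C)$ and among those of $(C,S_{yy}C,S_{yx}W)$. Each quantity has degree at most two in the unknowns, so the cited theorem applies with $k=O(r^2)$.

**Step 4 (Evaluation).** Two points in one component of a real algebraic set are joined by a piecewise smooth path within it. The derivative of $\mathcal L$ vanishes along such a path of critical points. Thus $\mathcal L$ is constant on each component, which proves the count. For the algorithm, evaluate $\mathcal L$ to the required precision at the computed points and return the least value. ∎

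## 6 Discussion

**Single-start and multi-start methods.** Unless P = NP, no deterministic choice of polynomially many starts and polynomial-time iterations finds a $p^{-\delta}$-optimal fit on all well-conditioned data. Closed-form block updates reduce the cost of an iteration, but cannot remove this obstruction. Under ETH, a guarantee of the form $f(r)\operatorname{poly}(|S|)$ is excluded as well.

**The nature of the hard data.** The matrices of Theorem 1 lie within $O_L(\varepsilon)$ of a PPLS covariance of larger rank with weak cross-view coupling. They therefore represent an underfitted model, as arises during rank selection. At the constructed minimizers the products $s_ib_i$ are distinct, so the usual identifiability conditions hold after ordering.

**The role of latent noise.** If $\sigma_h^2=0$, every $\Phi_i$ has rank one and the denominators in (7) vanish. The construction thus uses a feature absent from the submodel $B=I$, $\sigma_h^2=0$ analyzed by Hu and Wang.

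## 7 Conclusion

The rank-$r$ PPLS likelihood can express $\binom r2$ arbitrary rational quadratic equations on a sphere. Under the fixed-noise protocol, $r^2$ is the order of the worst-case exponent both for the number of locally optimal values and, assuming ETH, for the cost of global optimization. Two questions remain.

**OP1 (Correctly specified populations).** Our construction does not decide whether interior spurious minima occur when $S$ is exactly a PPLS covariance of the fitted rank.

**OP2 (The submodel).** Is optimization over $B=I$, $\sigma_h^2=0$ also hard for arbitrary sample covariances?

## Appendix A. Joint Noise Estimation

**Lemma 4 (Effect of freeing the noise).** *Suppose $p=q$ exceeds a sufficiently large constant multiple of $r$, $\frac12I\preceq S\preceq3I$, and $\hat\sigma_e^2=\hat\sigma_f^2=1$. Optimizing over the noise variances lowers $\mathcal L_{\min}$ by at most $\kappa r^2/p$.*

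*Proof.* Put $\psi(x)=\ln x+1/x$. Equation (1) reads
$$\mathcal L=(p-r)\big[\psi(\sigma_e^2)+\psi(\sigma_f^2)\big]+\Xi,\qquad \Xi=\frac{h_x}{\sigma_e^2}+\frac{h_y}{\sigma_f^2}+\sum_i\big[\ln\det K_i+\operatorname{tr}(K_i^{-1}M_i)\big].$$
Here $h_x\in[0,3r]$ is the sum of the top $r$ eigenvalues of $S_{xx}$ minus $\operatorname{tr}W^\top S_{xx}W$, and $h_y$ is analogous.

Each bracket in the sum is at least $\ln\det M_i+2>0$, so $\Xi\ge0$. Setting all scalar parameters to one shows that $\mathcal L_{\min}\le2(p-r)+\kappa r$. Any parameter improving on $\mathcal L_{\min}$ therefore has both noise variances in $[\frac12,2]$.

On that interval $\psi(x)\ge1+(x-1)^2/8$. Also, $\Xi$ is $\kappa r$-Lipschitz in each noise variance, because $K_i\succeq\frac12I$ and $M_i\preceq3I$. Resetting both variances to one increases $\mathcal L$ by at most
$$2\max_{t\ge0}\big\{\kappa rt-(p-r)t^2/8\big\}=O(r^2/p).\qquad∎$$
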